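# A Short Proof of the Bayes Regret Bound for Diffusion Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayes regret bound for Thompson sampling under a linear diffusion prior was originally obtained by tracking posterior covariances through every latent layer. We give a short proof that uses no latent posterior: the latent parameters cancel from reward differences, and their remaining cost is one determinant of the prior. The proof recovers the original theorem and its sparse refinement, and removes their exponential dependence on the diffusion depth.

## 1 Introduction

In a contextual bandit, an agent repeatedly sees a context, picks one of $K$ actions, and learns only from the reward of that action. When $K$ is large, a prior that ties the actions together can make exploration much cheaper. Aouali [1] builds such a prior from a diffusion model with $L$ latent layers, proposes diffusion Thompson sampling (dTS), and bounds its Bayes regret in the linear–Gaussian case. That proof starts from recursive formulas for the latent posteriors. One induction splits the action covariance into $L+1$ matrix products, a second carries a rank-one precision update up the hierarchy, and $L+1$ potentials are then bounded separately.

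We replace these steps with two elementary lemmas. The first observes that regret depends only on *differences* between rewards. All actions share the same latent mean, so every posterior variance can be truncated at the action-level prior variance. The second bounds the information gain of the whole model at once. The layers enter it only through the determinant of a fixed $d\times d$ matrix.

The resulting bound has no confidence parameter, no additive term, and only logarithmic dependence on the latent variances. Section 5 proves it and deduces the theorem of [1]. Appendix A discusses earlier work and the origin of our tools. Neither appendix is needed for the proof.

## 2 Setting

There are $K\ge 2$ actions (with one action the regret is zero) and $n$ rounds. In round $t$, the agent sees $X_t\in\mathbb R^d$, chooses $A_t\in[K]$, and receives $Y_t$. The model is

$$
\begin{aligned}
\psi_L&\sim\mathcal N(0,\sigma_{L+1}^2I_d),\\
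\psi_{\ell-1}\mid\psi_\ell&\sim\mathcal N(W_\ell\psi_\ell,\sigma_\ell^2I_d), &&2\le \ell\le L,\\
\theta_a\mid\psi_1&\sim\mathcal N(W_1\psi_1,\sigma_1^2I_d), &&a\in[K],\\
Y_t\mid X_t,A_t,\theta&\sim\mathcal N(X_t^\top\theta_{A_t},\sigma^2), &&t\in[n],
\end{aligned}
\tag{1}
$$

where $\theta=(\theta_a)_{a\in[K]}\in\mathbb R^{dK}$. All Gaussian noises are independent, and the matrices $W_\ell$ and the positive variances are known. Let $H_t=(X_i,A_i,Y_i)_{i<t}$ be the history. As usual, $X_t$ is independent of the unknown parameters given $H_t$.

We assume throughout that

$$
\|X_t\|_2\le1,\qquad \|W_\ell\|_{\rm op}\le 1,\qquad \operatorname{rank}W_\ell\le d_\ell .
$$

With $d_\ell=d$, this setting covers assumptions (A1)–(A4) of [1]. With general $d_\ell$, it also covers the column sparsity assumption (A5).

Writing $A_{t,*}=\arg\max_a X_t^\top\theta_a$, with ties broken by a fixed rule, the *Bayes regret* is

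$$
\mathcal{BR}(n)=\mathbb E\Big[\sum_{t=1}^n X_t^\top(\theta_{A_{t,*}}-\theta_{A_t})\Big].
$$

## 3 Diffusion Thompson sampling in the linear case

**Algorithm.** In each round, dTS draws $\psi_L,\dots,\psi_1$ and then the action parameters, each from its posterior given the layer above. It plays the best action for the sampled parameters. Under (1) these conditional posteriors are exact, so the sample has the law of $\theta\mid H_t$. We need only one consequence: given $(H_t,X_t)$, the action $A_t$ is independent of $\theta$ and has the same law as $A_{t,*}$.

**Joint posterior.** Let $B_0=I_d$ and $B_\ell=W_1\cdots W_\ell$. Each $\theta_a$ is the shared vector $W_1\psi_1$ plus independent noise. Unrolling (1) gives $\theta\sim\mathcal N(0,S)$, where

$$
S=\sigma_1^2I_{dK}+\mathbf 1\mathbf 1^\top\otimes\Omega,\qquad \Omega=\sum_{\ell=1}^L\sigma_{\ell+1}^2B_\ell B_\ell^\top,
\tag{2}
$$

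and $\mathbf 1\in\mathbb R^K$ is the all-ones vector. Let $z_{t,a}=e_a\otimes X_t$, so that $X_t^\top\theta_a=z_{t,a}^\top\theta$. By Bayes' rule, the posterior of $\theta$ is Gaussian with covariance

$$
S_t=(S^{-1}+G_t)^{-1}\preceq S,\qquad G_t=\sigma^{-2}\sum_{i<t}z_{i,A_i}z_{i,A_i}^\top .
\tag{3}
$$

We write $v_{t,a}=z_{t,a}^\top S_tz_{t,a}$ for the posterior variance of $X_t^\top\theta_a$, and $\mathbb E_t$ for expectation given $(H_t,X_t)$.

## 4 Formal theory

We first state the bound that our proof gives directly.

**Theorem 1.** *The Bayes regret of dTS satisfies*

$$
\mathcal{BR}(n)\le 2\sqrt{n\,\gamma\,\Gamma(n)\log K},
\tag{4}
$$

*where*

$$
\gamma=\frac{\sigma_1^2}{\log(1+\sigma_1^2/\sigma^2)},\qquad
\Gamma(n)=dK\log\Big(1+\frac{n\sigma_1^2}{d\sigma^2}\Big)+\sum_{\ell=1}^Ld_\ell\log\Big(1+\frac{\sigma_{\ell+1}^2}{\sigma_\ell^2}\Big).
$$

Next we state the result of [1, Appendix E]. Taking $d_\ell=d$ gives its main theorem, and general $d_\ell$ gives its sparsity proposition. The noise is normalized in two ways there: the printed statement has $\tau=1$ below, while the constants derived in its proof have $\tau=\sigma$. We prove both versions.

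**Theorem 2 (the bound of [1]).** *Let $\tau\in\{\sigma,1\}$ and $\sigma_{\max}^2=\max_{\ell\in[L+1]}(1+\sigma_\ell^2/\sigma^2)$. There is a constant $c>0$, independent of $n$ and $\delta$, such that for every $\delta\in(0,1)$,*

$$
\mathcal{BR}(n)\le\sqrt{2n\Big(\mathcal R^{\rm act}(n)+\sum_{\ell=1}^L\mathcal R_\ell^{\rm lat}\Big)\log(1/\delta)}+cn\delta,
\tag{5}
$$

*where*

$$
\mathcal R^{\rm act}(n)=c_0\,dK\log\Big(1+\frac{n\sigma_1^2}{d\tau^2}\Big),\qquad
\mathcal R_\ell^{\rm lat}=c_\ell\, d_\ell\log\Big(1+\frac{\sigma_{\ell+1}^2}{\sigma_\ell^2}\Big),
$$

$$
c_\ell=\frac{\sigma_{\ell+1}^2\,\sigma_{\max}^{2\ell}}{\log(1+\sigma_{\ell+1}^2/\tau^2)},\qquad 0\le\ell\le L .
$$

*One may take $c=2\sigma_1K^{2\kappa}\sqrt{\log K}$, where $\kappa=\max\{1,\sigma^2/\tau^2\}$.*

### 4.1 Discussion

**Dependence on depth.** Since $\gamma\le\sigma^2+\sigma_1^2$, Theorem 1 gives, up to logarithmic factors,

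$$
\mathcal{BR}(n)=\tilde{\mathcal O}\Big(\sqrt{n(\sigma^2+\sigma_1^2)\big(dK+\textstyle\sum_\ell d_\ell\big)}\Big).
$$

The weights $\sigma_{\ell+1}^2\sigma_{\max}^{2\ell}$ of (5) are absent. For example, when all variances equal one, layer $\ell$ contributes $d_\ell$ in place of $2^\ell d_\ell$.

**The first latent layer.** The proof in [1, Appendix F] bounds the determinant at $\ell=1$ using a recursion that holds for $\ell\ge2$. At $\ell=1$ the data precision is a sum over $K$ actions, so that argument yields $\log(1+K\sigma_2^2/\sigma_1^2)$; compare [3, Theorem 1]. Theorem 2 shows that the statement is nevertheless true without this factor $K$.

**The constant $c$.** The statement in [1] leaves $c$ unspecified. It must depend on the model, since letting $\delta\to1$ gives $c\ge\mathcal{BR}(1)$. The lemma that [1] imports from [3, 7] has $c$ of order $K(\sum_\ell\sigma_\ell^2)^{1/2}$. For $\tau=\sigma$, our constant is free of the latent variances but grows as $K^2\sqrt{\log K}$. It arises only when (4) is rewritten in the form (5).

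Appendix B.1 obtains a constant linear in $K$ when the factor $K$ is kept in the first latent logarithm. We do not claim both properties at once. Appendix B.2 shows that for $\tau=1$, every valid constant grows faster than any power of $\sigma$.

**Limitations.** Like the theorem of [1], our results require linear links, Gaussian rewards, and a correctly specified prior. The cancellation we use also requires that all actions share the context and the latent mean, as in (1).

## 5 Regret proof

### 5.1 Sketch of the proof

Let $\Delta_t=\mathbb E_t[X_t^\top(\theta_{A_{t,*}}-\theta_{A_t})]$ be the conditional regret in round $t$. The first lemma bounds it using the *truncated* variance $u_{t,a}=\min\{v_{t,a},\sigma_1^2\}$.

**Lemma 1 (Truncated variance).** *For every $t\in[n]$,*
$$\Delta_t\le2\sqrt{\mathbb E_t[u_{t,A_t}]\log K}.$$

A truncated variance is at most $\gamma\log(1+v_{t,a}/\sigma^2)$, however large the latent variances are. The second lemma, a deterministic matrix inequality, sums these logarithms.

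**Lemma 2 (Total information gain).** *For every sequence of contexts and actions,*
$$\sum_{t=1}^n\log(1+v_{t,A_t}/\sigma^2)\le\Gamma(n).$$

Theorem 1 then follows from Cauchy–Schwarz, and Theorem 2 from a comparison of constants.

### 5.2 Proof of Lemma 1

Condition on $(H_t,X_t)$, and let $(p_a)_{a\in[K]}$ be the common law of $A_t$ and $A_{t,*}$. Define

$$
g_a=X_t^\top(\theta_a-\mathbb E_t\theta_a),\qquad h_a=g_a-\sum_bp_bg_b,\qquad w_a=\mathbb E_t[h_a^2].
$$

The variables $g_a$ and $h_a$ are centered Gaussians. Since $A_t$ is independent of $\theta$, its expected reward is $\sum_ap_aX_t^\top\mathbb E_t\theta_a$. Hence $\Delta_t=\mathbb E_t[g_{A_{t,*}}]=\mathbb E_t[h_{A_{t,*}}]$. For any $\lambda>0$, Jensen's inequality gives

$$
\lambda\Delta_t-\frac{\lambda^2}2\sum_ap_aw_a
=\mathbb E_t\Big[\lambda h_{A_{t,*}}-\frac{\lambda^2}2w_{A_{t,*}}\Big]
\le\log\sum_a\mathbb E_t\big[e^{\lambda h_a-\lambda^2w_a/2}\big]=\log K .
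\tag{6}
$$

We now bound the variance of $g_a-g_b$. Let $y=(e_a-e_b)\otimes X_t$. Because $\mathbf 1^\top(e_a-e_b)=0$, the latent part of (2) vanishes on $y$, and

$$
\mathbb E_t[(g_a-g_b)^2]=y^\top S_ty\le y^\top Sy=\sigma_1^2\|y\|_2^2\le2\sigma_1^2 .
$$

This variance is also at most $2v_{t,a}+2v_{t,b}$. It is therefore at most $2u_{t,a}+2u_{t,b}$: use the first bound if $v_{t,a}$ or $v_{t,b}$ exceeds $\sigma_1^2$, and the second otherwise. Consequently,

$$
\sum_ap_aw_a=\frac12\sum_{a,b}p_ap_b\,\mathbb E_t[(g_a-g_b)^2]\le2\sum_ap_au_{t,a}=2\,\mathbb E_t[u_{t,A_t}].
$$

Substituting into (6) gives $\Delta_t\le\lambda^{-1}\log K+\lambda\,\mathbb E_t[u_{t,A_t}]$. Optimizing over $\lambda$ proves the lemma. ∎

### 5.3 Proof of Lemma 2

Let $G=G_{n+1}$, so that $\operatorname{Tr}G\le n/\sigma^2$. By (3) and the matrix determinant lemma, $1+v_{t,A_t}/\sigma^2=\det S_t/\det S_{t+1}$. The sum in the lemma thus telescopes to $\log\det(I+SG)$.

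Let $M=I_{dK}+(\mathbf 1\mathbf 1^\top/K)\otimes(\Omega/\sigma_1^2)$. Then $S\preceq K\sigma_1^2M$ and $M^{-1}\preceq I$. Since $\det(I+SG)=\det(I+G^{1/2}SG^{1/2})$ is monotone in $S$,

$$
\begin{aligned}
\det(I+SG)&\le\det(I+K\sigma_1^2MG)=\det M\cdot\det(M^{-1}+K\sigma_1^2G)\\
&\le\det M\cdot\Big(1+\frac{n\sigma_1^2}{d\sigma^2}\Big)^{dK}.
\end{aligned}
$$

The last step applies the AM–GM inequality to the $dK$ eigenvalues of $M^{-1}+K\sigma_1^2G$.

It remains to bound $\det M$. Let $C_\ell=\sum_{i=0}^\ell\sigma_{i+1}^2B_iB_i^\top$. As $\mathbf 1\mathbf 1^\top/K$ is a rank-one orthogonal projection,

$$
\det M=\det(I_d+\Omega/\sigma_1^2)=\det C_L/\det C_0 .
$$

Each increment $C_\ell-C_{\ell-1}$ has rank at most $d_\ell$ and satisfies

$$
0\preceq C_\ell-C_{\ell-1}=\sigma_{\ell+1}^2B_{\ell-1}W_\ell W_\ell^\top B_{\ell-1}^\top\preceq\sigma_{\ell+1}^2B_{\ell-1}B_{\ell-1}^\top\preceq\frac{\sigma_{\ell+1}^2}{\sigma_\ell^2}\,C_{\ell-1}.
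$$

So at most $d_\ell$ eigenvalues of $C_{\ell-1}^{-1/2}C_\ell C_{\ell-1}^{-1/2}$ differ from one, and none exceeds $1+\sigma_{\ell+1}^2/\sigma_\ell^2$. Thus $\det C_\ell/\det C_{\ell-1}\le(1+\sigma_{\ell+1}^2/\sigma_\ell^2)^{d_\ell}$. Multiplying over $\ell\in[L]$ and taking logarithms proves the lemma. ∎

### 5.4 Proof of Theorem 1

By concavity of the logarithm, $u\le\gamma\log(1+u/\sigma^2)$ for $u\in[0,\sigma_1^2]$. Hence $u_{t,a}\le\gamma\log(1+v_{t,a}/\sigma^2)$. Lemma 1, Cauchy–Schwarz, and Lemma 2 now give

$$
\mathcal{BR}(n)=\sum_{t=1}^n\mathbb E[\Delta_t]\le2\sqrt{n\,\mathbb E\Big[\sum_{t=1}^nu_{t,A_t}\Big]\log K}\le2\sqrt{n\,\gamma\,\Gamma(n)\log K}.\qquad ∎
$$

### 5.5 Proof of Theorem 2

Let $\mathcal R=\mathcal R^{\rm act}(n)+\sum_\ell\mathcal R_\ell^{\rm lat}$. We first check that

$$
\mathcal{BR}(n)\le\sqrt{2n\mathcal R\log(K^{2\kappa})}.
\tag{7}
$$

Suppose $\tau\le\sigma$, so that $\kappa=\sigma^2/\tau^2$. The inequality $\log(1+x)\le\kappa\log(1+x/\kappa)$ gives $\gamma\le\kappa c_0$. The inequalities $x/(1+x)\le\log(1+x)\le x$ give

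$$
\gamma\le\sigma^2+\sigma_1^2\le\kappa\tau^2\sigma_{\max}^2\le\kappa c_\ell,\qquad \ell\in[L].
$$

Therefore $\gamma\Gamma(n)\le\kappa\mathcal R$ term by term, and (7) follows from (4).

If $\tau>\sigma$, replacing $\sigma$ by $\tau$ in (3) only increases each $v_{t,a}$. Both lemmas, and hence (4), then hold with $\tau$ in place of $\sigma$. The coefficient $\gamma$ becomes $c_0\le\tau^2+\sigma_1^2\le\tau^2\sigma_{\max}^2\le c_\ell$, which gives (7) with $\kappa=1$.

For $\delta\le K^{-2\kappa}$, inequality (7) bounds the regret by the first term of (5). For $\delta>K^{-2\kappa}$, Lemma 1 and $u_{t,a}\le\sigma_1^2$ give $\mathcal{BR}(n)\le2n\sigma_1\sqrt{\log K}\le cn\delta$. ∎

## 6 Conclusion

The recursive latent posteriors make dTS efficient to run, but its regret can be bounded without them. Centering the rewards removes the shared latent component from the one-round bound, and a single determinant accounts for learning that component. The same cancellation of reward differences occurs with non-linear links. The posterior is then no longer Gaussian, and we leave that case open.

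## A Extended related work

**Hierarchical Bayesian bandits.** The model, the algorithm, and the statement of Theorem 2 are due to Aouali [1]. The proof there extends the covariance decompositions of [3, 6, 7], and the later account [2, Section 4.3] describes the same route. Basu et al. [4] analyze a two-level meta-learning model by splitting mutual information between its levels. Appendix B.1 uses that idea.

**Gaussian Thompson sampling.** Bounding Bayes regret through the common law of $A_t$ and $A_{t,*}$ goes back to Russo and Van Roy [10]. The telescoping determinant and the comparison of a variance with its logarithm are standard [5, 12]. After optimizing over $\lambda$, (6) is a special case of the selection-bias inequality of Russo and Zou [11] for unequal variances.

Takeno et al. [13] prove a bound of the same shape as (4) for Gaussian processes on finite sets. Its coefficient depends on the full prior variance of a reward. Here that variance can equal $\sum_\ell\sigma_\ell^2$, and it would multiply the $dK$ term. Lemma 1 replaces it by $\sigma_1^2$. Zhu et al. [14] reduce the effect of a wide prior in general linear–Gaussian bandits by another method, a generalized elliptical potential lemma that yields an additive burn-in term.

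**Centering.** Semiparametric bandit algorithms [8, 9] remove an action-independent reward component by centering features under the action distribution. We use the same centering, but only in the analysis. We have not seen it used to truncate posterior variances under a hierarchical prior.

## B Additional discussions

### B.1 A constant linear in $K$

For comparison, we give a separate short proof of the version to which the argument of [1] leads (Section 4.1).

**Proposition 3.** *Let $\tau=\sigma$, and replace the logarithm in $\mathcal R_1^{\rm lat}$ by $\log(1+K\sigma_2^2/\sigma_1^2)$. Then (5) holds with $c=K\bar\sigma/\sqrt{2\pi}$, where $\bar\sigma^2=\sum_{\ell=1}^{L+1}\sigma_\ell^2$.*

*Proof.* The first step follows [3, 7]. Let $\beta=\sqrt{2\log(1/\delta)}$. A standard normal $N$ satisfies $\mathbb E(N-\beta)_+\le\delta/\sqrt{2\pi}$, and $v_{t,a}\le\bar\sigma^2$. Hence

$$
\Delta_t=\mathbb E_t[g_{A_{t,*}}]\le\beta\,\mathbb E_t\sqrt{v_{t,A_t}}+\sum_a\mathbb E_t\big(g_a-\beta\sqrt{v_{t,a}}\big)_+\le\beta\,\mathbb E_t\sqrt{v_{t,A_t}}+c\delta .
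$$

By Cauchy–Schwarz, it suffices to bound $\sum_tv_{t,A_t}$ by the modified $\mathcal R$. This sum depends only on the contexts and actions, so we may take them to be deterministic. All variables are then jointly Gaussian.

Put $\psi_{L+1}=0$, $\psi_0=\theta$, $\psi_{-1}=(Y_t)_{t\in[n]}$, and $\sigma_0=\sigma$. For $0\le\ell\le L$, we have $\psi_{\ell-1}\mid\psi_\ell\sim\mathcal N(F_\ell\psi_\ell,\sigma_\ell^2I)$. Here $F_0$ has rows $z_{t,A_t}^\top$, $F_1=\mathbf 1\otimes W_1$, and $F_\ell=W_\ell$ for $\ell\ge2$.

Let $q_{t,\ell}=\operatorname{Var}(Y_t\mid Y_1,\dots,Y_{t-1},\psi_\ell)$. By the Markov property,

$$
\sigma^2=q_{t,0}\le\dots\le q_{t,L+1}=\sigma^2+v_{t,A_t}.
$$

Also $q_{t,\ell}\le\operatorname{Var}(Y_t\mid\psi_\ell)\le\sum_{i=0}^\ell\sigma_i^2\le\sigma^2\prod_{i=1}^\ell(1+\sigma_i^2/\sigma^2)$. With $Q_\ell=\sigma^2\sigma_{\max}^{2\ell}$, this gives $q_{t,\ell}\le Q_\ell$ and $q_{t,\ell+1}\le Q_\ell(1+\sigma_{\ell+1}^2/\sigma^2)$.

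The logarithmic mean $(y-x)/\log(y/x)=\int_0^1x^{1-s}y^s\,ds$ increases in both arguments, and it equals $c_\ell$ at these two upper bounds. Therefore

$$
v_{t,A_t}=\sum_{\ell=0}^L(q_{t,\ell+1}-q_{t,\ell})\le\sum_{\ell=0}^Lc_\ell\log\frac{q_{t,\ell+1}}{q_{t,\ell}} .
$$

Writing $\mathsf I$ for mutual information, the entropy chain rule and the data processing inequality give

$$
\begin{aligned}
\sum_{t=1}^n\log\frac{q_{t,\ell+1}}{q_{t,\ell}}&=2\,\mathsf I(\psi_\ell;\psi_{-1}\mid\psi_{\ell+1})\\
&\le2\,\mathsf I(\psi_\ell;\psi_{\ell-1}\mid\psi_{\ell+1})=\log\det\Big(I+\frac{\sigma_{\ell+1}^2}{\sigma_\ell^2}F_\ell^\top F_\ell\Big).
\end{aligned}
$$

For $\ell=0$, the matrix $F_0^\top F_0$ has size $dK$ and trace at most $n$, so AM–GM bounds the right side by $\mathcal R^{\rm act}(n)/c_0$. For $\ell\ge1$, the matrix $F_\ell^\top F_\ell$ has rank at most $d_\ell$. Its norm is at most $K$ if $\ell=1$ and at most one otherwise. The right side is thus at most $\mathcal R_\ell^{\rm lat}/c_\ell$, with the stated change at $\ell=1$. ∎

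### B.2 Why $c$ must grow with $\sigma$ when $\tau=1$

Take $K=2$, $d=L=1$, $W_1=X_t=\sigma_1=\sigma_2=1$, and $\sigma^2=n$. Let $D=\theta_1-\theta_2\sim\mathcal N(0,2)$. Since $S^{-1}\preceq I$ and $G_t\preceq I$, we have $S_t\succeq I/2$. The posterior variance of $D$ is thus at least one, so $\mathbb E[(\mathbb E_tD)^2]\le1$. It follows that

$$
\mathbb E[\Delta_t]\ge\tfrac12\big(\mathbb E|D|-\mathbb E|\mathbb E_tD|\big)\ge\frac1{\sqrt\pi}-\frac12>\frac1{16}.
$$

With $\tau=1$, we have $\mathcal R=\mathcal O(\log n)$. Choosing $\log(1/\delta)=n/(2048\,\mathcal R)$ makes the first term of (5) equal to $n/32$, which forces $c\ge1/(32\delta)$. Hence $\log c$ must grow at least in proportion to $\sigma^2/\log\sigma$ as $\sigma\to\infty$, whatever proof is used. The constant in Theorem 2 has $\log c=\mathcal O(\sigma^2)$ in this example.
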